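# Positive or Unlabeled: The Sample Cost of Missing Negatives

Claude

*Autonomous unpublished manuscript*

**Abstract.** A learner that sees no negative examples can make up for them with unlabeled ones. In the realizable case, the number of unlabeled examples needed for error $\varepsilon$ at confidence $1-\delta$ was bounded from below through the claw number $\mathfrak h$ and from above through the VC dimension $d$. We determine it up to absolute constants for every class. Let $r$ be the largest number of arbitrarily large stars whose product the class shatters around the all-positive labeling. The answer is $(r+\ln(1/\delta))/\varepsilon$ if $r\ge1$, and zero if $r=0$. Both $r/\mathfrak h$ and $d/r$ are unbounded on classes built from boxes. We also determine, within one logarithmic factor, the minimax risk of every class with $n$ positive and $u$ unlabeled examples. It is set by the panel systems that Jiang introduced for learning with abstention, with the ratio of the sample sizes in place of the penalty. When $r$ is of order $d$, as for halfspaces, we obtain the whole trade-off up to absolute constants: for $d\le u\le n$ the risk is $d\ln(1+n/d)/(u\ln(1+n/u))$.

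## 1 Introduction

Denis (1998) introduced PAC learning from positive and unlabeled examples, or PU learning. The learner receives $n$ examples from the positive class and, independently, $u$ unlabeled examples from the whole population. It must classify a new member of the population without having seen a negative label.

For a class of VC dimension $d$, order $(d\ln(1/\varepsilon)+\ln(1/\delta))/\varepsilon$ examples of each kind give error $\varepsilon$ with probability $1-\delta$ (Liu et al., 2002). Mansouri and Ben-David (2025) show that order $(d+\ln(1/\delta))/\varepsilon$ positive examples are necessary. For unlabeled examples $d$ cannot be the right parameter, since boxes are learned from positive examples alone. They therefore introduce the claw number $\mathfrak h\le d$ and prove that order $(\mathfrak h+\ln(1/\delta))/\varepsilon$ unlabeled examples are necessary when $\mathfrak h\ge1$. The resulting gap between $\mathfrak h$ and $d$ (their Table 1) can be arbitrarily large, and these bounds do not say how one sample can be traded for the other.

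> **Question 1.** How many unlabeled examples does a given class need in PU learning, and how does this number depend on the number of positive examples?

Our answer uses the panel systems of Jiang (2026), which give the minimax risk when an abstention and an error have different prices. In PU learning all errors have the same price, but the two samples resolve different masses. For $u\le n$, an unseen positive point can have mass about $1/n$ and an unseen negative point mass about $1/u$. The two errors on an edge of the one-inclusion graph thus differ by a factor $\lambda\approx n/u$, which acts as a penalty.

A PU learner cannot locate its edge, because it does not know which unlabeled examples are negative. We therefore use the graph only in the analysis, to bound how many unlabeled positive points a wrong hypothesis can pass off as negative. Let $\pi(n,u)$ be the largest value, at penalty $\lambda$, of a shattered panel system that fits the two sample sizes. Let $r$ be the star rank of the class (Section 2.2).

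**Main Theorem (informal).** *The minimax risk of every nontrivial class satisfies*
$$\frac{\pi(n,u)}{n}\ \lesssim\ M(n,u)\ \lesssim\ \frac{\pi(n,u)}{n}\ln\frac{en}{\pi(n,u)}.$$
*Given enough positive examples, the number of unlabeled examples needed is zero if $r=0$, and of order $(r+\ln(1/\delta))/\varepsilon$ otherwise.*

First, this closes the gap between the claw number and the VC dimension, with no logarithmic loss. Complements of boxes in dimension $D$ have claw number $1$ and need order $D/\varepsilon$ unlabeled examples. Boxes with $k$ points removed need order $k/\varepsilon$ in every dimension. Second, we obtain the trade-off between the two samples for every class, within a logarithm that no bound in terms of $\pi(n,u)/n$ alone can remove. Third, for classes with $r\asymp d$ we obtain the trade-off up to absolute constants, and it shows that the two sample sizes cannot be minimized together.

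### 1.1 Related work

**Positive and unlabeled examples.** Closest to our work is Mansouri and Ben-David (2025), whose model we use. Our learner is the rule of Liu et al. (2002), with the test point added to the unlabeled sample as in transductive learning.

Learning from positive examples alone was studied by Natarajan (1987). For improper learners it is governed by the VC dimension of the intersection closure (Kivinen, 1995; Lee et al., 2025), which is finite exactly when $\mathfrak h=0$ (Mansouri and Ben-David, 2025). So the case $r=0$ of Theorem 2 is known. Ben-David et al. (2026) study proper positive-only learners.

With noisy labels, Niu et al. (2016) give upper bounds through Rademacher complexities. Coudray et al. (2022) give nearly matching minimax bounds for a single sample in which positives are labeled at random. Mansouri et al. (2026) allow label queries.

**One-inclusion graphs.** Leave-one-out prediction on these graphs is due to Haussler et al. (1994). From Jiang (2026) we take panel systems, peeling with two degree thresholds, two-level priors and star products. Lemma A.1 adapts the two-martingale argument of Aden-Ali et al. (2023), and the union bound in Step 3 is in the style of sample compression (Littlestone and Warmuth, 1986). The star rank resembles the dp-rank of model theory.

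## 2 Setting and panel systems

### 2.1 Samples, minimax risk and the learner

**Samples and minimax risk.** The domain $\mathcal X$ is countable, and $\mathcal H\subseteq\{0,1\}^{\mathcal X}$ is a nonempty class of VC dimension $d$. We describe a hypothesis $h$ by its negative set $h^{-1}(0)$ and write $\mathcal N$ for the family of these sets. A *trace* on $U\subseteq\mathcal X$ is a set $N\cap U$ with $N\in\mathcal N$.

An *instance* is a distribution $P$ and a target $N^*\in\mathcal N$ with $P(N^*)<1$. Let $P_+$ be $P$ conditioned on $\mathcal X\setminus N^*$. A learner, possibly randomized and improper, receives independent samples $S\sim P_+^n$ and $X\sim P^u$, where $n\ge1$ and $u\ge0$. Its error is the $P$-mass of the points it misclassifies.

Let $M(n,u)$ be the minimax expected error. Let $u_{\mathcal H}(\varepsilon,\delta)$ be the least $u$ for which, with some $n$, some learner has error at most $\varepsilon$ with probability at least $1-\delta$ on every instance. We write
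$$v=\min\{n,u+1\},\qquad \lambda=n/v\ge1 .$$
The class is *nontrivial* if two distinct hypotheses have a common positive point. Otherwise one positive example identifies the target. The symbols $\asymp$ and $\lesssim$ hide absolute constants.

**The learner.** For each $S$ and each multiset $X$, fix a set $\hat N(S,X)\in\mathcal N$ that avoids $S$ and contains as many entries of $X$ as possible. The learner declares $x$ negative if $x\in\hat N(S,X+x)$. Counting with multiplicity, put
$$Z(S,X)=\max\{|X\cap(N\setminus N^*)|:\ N\in\mathcal N,\ N\cap S=\emptyset\}.$$
When each entry of $X$ is predicted from the others, the same set $\hat N=\hat N(S,X)$ is used every time. Since $N^*$ avoids $S$, we have $|X\cap(N^*\setminus\hat N)|\le|X\cap(\hat N\setminus N^*)|$. Hence
$$\text{the learner makes at most }2Z(S,X)\text{ leave-one-out errors on }X. \tag{1}$$
Let $Z_{n,v}=Z(S,Y)$ for independent $S\sim P_+^n$ and $Y\sim P_+^v$. Replacing the negative entries of $X\sim P^v$ by fresh draws from $P_+$ shows that $Z_{n,v}$ stochastically dominates $Z(S,X)$. Run the learner with $v-1$ unlabeled examples. They are exchangeable with the test point, so (1) gives
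$$M(n,u)\le\frac2v\,\sup_{P,N^*}\mathbb E Z_{n,v}. \tag{2}$$

### 2.2 Panel systems

**Panel systems.** Following Jiang (2026), take a finite set $U$, a nonempty family $\mathcal A$ of its $(k-1)$-subsets and a nonempty family $\mathcal W$ of its $k$-subsets. An *edge* is a pair $A\subset T$ with $A\in\mathcal A$ and $T\in\mathcal W$. The *up-degree* $a$ and the *down-degree* $b$ are the smallest numbers of edges at a member of $\mathcal A$ and of $\mathcal W$, respectively. If $a,b\ge1$, the pair is a *panel system* of rank $k$ and *value* $\min\{a,\lambda b\}$.

We call the system *shattered* if all its members are traces on $U$. In Jiang's terms, the center is fixed to be the all-positive labeling. Let $\pi(n,u)$ be the largest value of a shattered panel system of rank at most $v$ on at most $n+v$ points. For a nontrivial class, $1\le\pi(n,u)\le\lambda v=n$.

**Star rank.** A *transversal* of disjoint sets $B_1,\dots,B_j$ has one point in each, and a *partial transversal* has at most one point in each. The *star rank* $r$ is the supremum of the $j\ge0$ such that, for every $t$, there are $j$ disjoint sets of size $t$ all of whose transversals are traces on their union.

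Start from blocks of size $t+2$ and set aside two points of each. Use the first to complete partial transversals, and take one of the second as an *anchor* $x_0$. For finite $1\le j\le r$ and every $t$, this gives $j$ blocks of size $t$, with union $U\not\ni x_0$, such that every partial transversal is a trace on $U\cup\{x_0\}$. In particular $r\le d$.

The claw number $\mathfrak h$ is the largest $j$ for which there are arbitrarily large sets on which all $j$-subsets are traces. Thus $\mathfrak h\le r$, and $r=0$ if and only if $\mathfrak h=0$.

## 3 Main results

### 3.1 Every class at every pair of sample sizes

**Theorem 1 (Panel systems give the risk).** *Let $\mathcal H$ be nontrivial, $n\ge1$, $u\ge0$ and $\pi=\pi(n,u)$. Then*
$$\frac{\pi}{640\,n}\ \le\ M(n,u)\ \le\ 106\,\frac\pi n\ln\frac{en}\pi .$$
*For $u<n$, the lower bound holds even if the $u$ examples come with their labels.* (proof in Section 4.1)

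So when positive examples are the more plentiful kind, labeling the other sample lowers the minimax risk by at most a logarithmic factor, for every class.

### 3.2 The number of unlabeled examples

**Theorem 2 (Unlabeled sample complexity).** *Let $0<\varepsilon,\delta\le1/2560$.*

*(a) If $r=0$, then $u_{\mathcal H}(\varepsilon,\delta)=0$.*

*(b) If $1\le r\le\infty$, then*
$$u_{\mathcal H}(\varepsilon,\delta)\asymp\frac{r+\ln(1/\delta)}{\varepsilon}.$$
*For finite $r$, the number of positive examples used is bounded by a polynomial in $1/\varepsilon$ and $1/\delta$ that depends on the class.*

*(c) Fix $\rho\in(0,1]$. The formula in (b) remains true if the positive examples come from an unknown distribution $P'$ with $P'(N^*)=0$ and $P'(N)\ge\rho P_+(N)$ for all $N\in\mathcal N$.* (proof in Appendix B)

Part (c) covers the selected-at-random model of Mansouri and Ben-David (2025), where the known bounds had the same gap between $\mathfrak h$ and $d$.

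### 3.3 When the trade-off is sharp

The function $\psi(x)=x\ln(1+n/x)$ is increasing. Put $\Psi_j=\psi(\min\{j,v\})/\psi(v)$.

**Theorem 3 (Trade-off).** *If $r\ge1$, then $\Psi_r/1280\le M(n,u)\le6\Psi_d$ for all $n\ge1$ and $u\ge0$.* (proof in Appendix C)

For $r\asymp d$ the bounds match. A small expected error $\varepsilon$ then needs $n$ of order $d\ln(1/\varepsilon)/\varepsilon$, however large $u$ is. With that many positive examples, $u$ must be at least of the same order. Lowering $u$ to order $d/\varepsilon$ takes $n=d/\varepsilon^{1+\Omega(1)}$.

Both bounds of Theorem 1 are attained. Let the negative sets be the sets of at most one point of an infinite domain, so that $r=d=1$ and $\pi/n=1/v$. By Theorem 3, the risk is of order $\ln(ev)/v$ at $n=v$ and of order $1/v$ for $n\ge v^2$.

**Corollary 4 (Natural classes).** *For $D\ge2$ and $k\ge1$, the following orders hold. In the last row, the risk is given within the logarithmic factor of Theorem 1.* (proof in Appendix D)

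| class | $r$ | $M(n,u)$ |
|---|---|---|
| halfspaces in $\mathbb Q^D$ | $D$ | $\Psi_D$ |
| unions of at most $k+1$ intervals of $\mathbb Q$ | $k$ | $\Psi_k$ |
| complements of boxes in $\mathbb Q^D$ (here $\mathfrak h=1$) | $D$ | $\Psi_D$ |
| boxes in $\mathbb Q^D$ with at most $k$ points removed (here $d\ge D$) | $k$ | $\min\{1,\ D/n+k/v\}$ |

## 4 Proof of Theorem 1 and technical overview

### 4.1 Proof of Theorem 1

Steps 1 to 3 prove the following lemma, which gives the upper bounds of Theorems 1 and 2. Write $\binom v{\le j}=\sum_{i\le j}\binom vi$.

**Lemma 5 (Hidden positives).** *Let $a,b\ge0$ and $2b+1\le v\le n$ be integers, and let $\lambda=n/v$. Suppose that no shattered panel system of rank at most $2b+1$ on at most $n+v$ points has both up-degree above $a$ and down-degree above $b$. Then for every instance and every $\sigma\in(0,1]$,*
$$\mathbb E\,(1+\sigma\lambda/8)^{(Z_{n,v}-2b)/2}\ \le\ e^{\sigma a}\binom v{\le2b}.$$

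**Step 1: peeling to an asymmetric rule.** Fix $U$ with $|U|\le n+v$ and $1\le k\le2b+1$. Consider the inclusion graph between the traces on $U$ of sizes $k-1$ and $k$. Delete, one at a time, a lower vertex with at most $a$ remaining edges or an upper vertex with at most $b$ remaining edges, and charge those edges to it. A nonempty remainder would be a forbidden panel system, so every edge is charged. Over all ranks, each trace is charged at most $a$ edges as a lower end and at most $b$ as an upper end. Fix such a charging for each $U$.

Let $|A|\le2b$, $|B|<n$ and $U=A\cup B\cup\{x\}$. Call a trace on $U$ a *candidate* if it contains $A$ and avoids $B$. Define $f(A,B,x)\in\{0,1\}$, where $1$ means "negative", as follows.

- If no candidate contains $x$, then $f=0$.
- If there is a candidate and every candidate contains $x$, then $f=1$.
- Otherwise $x\notin A\cup B$, and the candidates are $A$ and $A\cup\{x\}$. Then $f=1$ exactly when their edge is charged to $A$.

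Let $N\in\mathcal N$. If $A\subseteq N$ and $s_1,\dots,s_m\notin N$ with $m\le n$, then
$$\sum_{i\le m}f(A,\{s_j\}_{j\ne i},s_i)\le a. \tag{3}$$
If $B\cap N=\emptyset$ and $x_1,\dots,x_{2b+1}\in N$, then
$$\sum_{i\le2b+1}f(\{x_j\}_{j\ne i},B,x_i)\ge b+1. \tag{4}$$
Indeed, within each sum the set $U$ is the same in all terms, and $N\cap U$ is a candidate. The rule disagrees with $N$ only at a point that is not repeated and whose edge is charged to $N\cap U$. This trace is the lower end in (3) and the upper end in (4).

**Step 2: a few points recover half of the others.** Let $S\sim P_+^n$, $Y=(y_1,\dots,y_v)\sim P_+^v$ and $Z=Z(S,Y)$. Write $S_{\le\tau}$ for the set of the first $\tau$ entries of $S$. For $I\subseteq[v]$ with $|I|=2b$, put $A_I=\{y_i:i\in I\}$ and
$$f_I(x)=\frac1{\lceil n/2\rceil}\sum_{\tau=\lfloor n/2\rfloor}^{n-1}f(A_I,S_{\le\tau},x),\qquad V_I=\sum_{i\notin I}f_I(y_i).$$
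Let $\mathcal E_I$ be the event that some member of $\mathcal N$ contains $A_I$ and avoids $S$.

Suppose $Z\ge2b+1$. Let $N$ attain $Z$ and put $J=\{i:y_i\in N\}$, so that $|J|=Z$. Choose a uniform $(2b+1)$-subset of $J$ and a uniform element $i$ of it, and let $I$ be the rest of the subset. By (4), the mean of $f_I(y_i)$ is at least $1/2$. Given $I$, the index $i$ is uniform on $J\setminus I$. Hence some $I\subset J$ has
$$V_I\ge(Z-2b)/2. \tag{5}$$
The set $N$ witnesses $\mathcal E_I$ for this $I$.

**Step 3: exponential moments.** Let $\theta=1+\sigma\lambda/8$, fix $I$, and condition on $(y_i)_{i\in I}$. Put $R=\mathbb E_{x\sim P_+}f_I(x)$. Since $\theta^z\le1+(\theta-1)z$ on $[0,1]$,
$$\mathbb E[\theta^{V_I}\mid S]\le e^{(\theta-1)vR}=e^{\sigma nR/8}.$$
The event $\mathcal E_I$ is invariant under permutations of $S$, and on it (3) holds for every subsequence of $S$. Lemma A.1 therefore gives $\mathbb E[\mathbf 1_{\mathcal E_I}e^{nR/8}]\le e^a$. By concavity of $z\mapsto z^\sigma$,
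$$\mathbb E[\mathbf 1_{\mathcal E_I}\theta^{V_I}]\le e^{\sigma a}.$$
For $b\ge1$, (5) gives $\theta^{(Z-2b)/2}\le1+\sum_I\mathbf 1_{\mathcal E_I}\theta^{V_I}$, and we use $1+\binom v{2b}\le\binom v{\le2b}$. For $b=0$, the target witnesses $\mathcal E_\emptyset$, so $\theta^{Z/2}\le\mathbf 1_{\mathcal E_\emptyset}\theta^{V_\emptyset}$ holds also when $Z=0$. Taking expectations proves Lemma 5. ∎

**Step 4: priors with two levels and two masses.** The parameter $w$ below equals $1$ in Theorems 1 and 2. Larger values give the logarithm of Theorem 3.

**Lemma 6 (Two layers).** *Let $U$ be finite and $x_0\notin U$. Let $\mathcal A$ and $\mathcal W$ be nonempty families of $(k-1)$-subsets and $k$-subsets of $U$, all of which are traces on $U\cup\{x_0\}$, and let $E$ be their set of edges. If $w\ge1$ is an integer with $w|U|\le2n$ and $wk\le v$, then*
$$M(n,u)\ge\frac w{40v}\min\Big\{\frac{|E|}{|\mathcal A|}(4\lambda)^{-w},\ \frac{|E|}{|\mathcal W|}\Big\}.$$

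*Proof.* Put $q=w/(8n)$, $p=w/(8v)=\lambda q$ and $\gamma=p-q$. Then $q|U|\le1/4$ and $\gamma k\le1/8$. Let $Q$ give mass $q$ to each point of $U$ and the rest to $x_0$. For $F\in\mathcal A\cup\mathcal W$, take a target with trace $F$ and the distribution
$$P_F=(1-\gamma|F|)\,Q+\gamma\sum_{x\in F}\delta_x .$$
Its positive part is $Q$ conditioned on the complement of $F$. Let $\mu_F$ be the law of the two samples. The prior gives mass $1/(2|\mathcal A|)$ to each lower set and $1/(2|\mathcal W|)$ to each upper set.

Fix an edge $T=A\cup\{x\}$. Then $P_A(x)\ge q/2$ and $p/2\le P_T(x)\le p$, while $P_A(z)\ge P_T(z)$ for $z\ne x$. A positive example that is possible under $T$ has likelihood ratio $(1-kq)/(1-(k-1)q)\ge1-2q$ for $A$ against $T$. Also $(1-2q)^n\ge e^{-4qn}=e^{-w/2}$.

If $u<n$, let $G$ be the event that $x$ occurs at most $w-1$ times in the unlabeled sample. Its expected count is at most $up\le w/8$, so $\mu_T(G)\ge7/8$. If $u\ge n$, then $\gamma=0$ and $P_A=P_T$, and we let $G$ be the sure event. In both cases, on $G$,
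$$\mu_A\ge\xi\,\mu_T,\qquad\text{where }\xi=e^{-w/2}(2\lambda)^{1-w}\text{ satisfies }q\xi\ge p(4\lambda)^{-w}.$$
Whatever the learner predicts at $x$, it errs under $A$ or under $T$. The errors at $x$ under these two targets thus contribute at least
$$\frac78\min\Big\{\frac{q\xi}{4|\mathcal A|},\ \frac p{4|\mathcal W|}\Big\}$$
to the Bayes risk. A pair of a target and a point belongs to at most one edge. Sum over $E$ and use $7/256>1/40$. ∎

If $w=1$ and $u<n$, the point $x$ is not sampled on $G$. The proof is then unchanged when the $u$ examples are labeled.

**Conclusion.** Put $\phi=\pi/n\le1$. For the upper bound take $a=\lfloor\pi\rfloor$ and $b=\lfloor\pi/\lambda\rfloor$, so that $a/n\le\phi$ and $b/v\le\phi$. If $2b\ge v$, then $\phi\ge1/2$ and the bound is trivial. Otherwise Lemma 5 applies, by the definition of $\pi$. Take $\sigma=1/\lambda$ and use Jensen's inequality, $2/\ln(9/8)<17$ and $\binom v{\le2b}\le(ev/b)^{2b}$. This gives
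$$\mathbb EZ_{n,v}\le2b+17a/\lambda+34\,b\ln(ev/b),$$
where the last term is $0$ if $b=0$. Since $x\ln(e/x)$ increases on $(0,1]$, (2) yields $M(n,u)\le106\,\phi\ln(e/\phi)$.

For the lower bound take a panel system attaining $\pi$, of rank $k\le v$ on $m\le2n$ points. If $m=k$, then $\pi=1$. Nontriviality supplies a single edge with an anchor, and Lemma 6 gives $M(n,u)\ge1/(160n)$.

Let $m>k$. Counting edges from both sides gives $|E|\ge\frac\pi2(|\mathcal A|+|\mathcal W|/\lambda)$. Choose $x_0$ uniformly among the $m$ points and discard the sets that contain it. Each edge and each upper set survives with probability $(m-k)/m>0$, and each lower set with at most twice this probability. So for some $x_0$ the surviving families satisfy
$$E'\ne\emptyset\qquad\text{and}\qquad|E'|\ge\tfrac\pi4\,(|\mathcal A'|+|\mathcal W'|/\lambda).$$
Lemma 6 with $w=1$ gives $M(n,u)\ge\pi/(640n)$. ∎

### 4.2 Star products and panel systems

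**From star products to lower bounds.** Take $j\le r$ blocks of size $t$ with an anchor, as in Section 2.2, and let $k=\lceil j/2\rceil$. The partial transversals of sizes $k-1$ and $k$ have up-degree $(j-k+1)t\ge jt/2$ and down-degree $k\ge j/2$. By Lemma 6,
$$M(n,u)\ge\frac{wj}{80v}\min\{t(4\lambda)^{-w},1\}\qquad\text{whenever }wjt\le2n\text{ and }wj\le v. \tag{6}$$
For $r\ge1$, the choice $j=\min\{r,v\}$, $w=1$ and $t=\lfloor2n/j\rfloor\ge\lambda$ gives
$$M(n,u)\ge\frac{\min\{r,v\}}{320\,v}. \tag{7}$$

**From panel systems to star products.** The converse uses the box theorem of Erdős (1964). It states that a $j$-uniform hypergraph on $m$ vertices with no complete $j$-partite subhypergraph with parts of size $t$ has at most $C_{j,t}\,m^{j-1/t^{j-1}}$ edges. For $j=1$ this is trivial.

**Lemma 7 (Down-degree above the star rank).** *If $r<\infty$, there are $C_0>0$ and $\kappa\in(0,1]$, depending on $\mathcal H$, such that every shattered panel system on $m$ points with $b>r$ has $a\le C_0m^{1-\kappa}$.*

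*Proof.* Let $j=r+1\le b$. We may assume $a>j$. Fix $T_0\in\mathcal W$, and suppose that $T\in\mathcal W$ has $|T\setminus T_0|=i<j$. The set $T$ contains more than $i$ members of $\mathcal A$, so one of them, $A$, arises by deleting a point of $T\cap T_0$. Then $|T_0\setminus A|=i+1\le j$. Hence at least $a-j$ members of $\mathcal W$ arise from $A$ by adding a point outside $T_0$. Each of them extends $T\setminus T_0$ by a different point.

Starting at $T_0$ and taking $j$ such steps, we obtain at least $(a-j)^j/j!$ traces of size $j$ on $U\setminus T_0$. Since $j>r$, there is a $t$, depending only on $\mathcal H$, such that these traces contain no complete $j$-partite hypergraph with parts of size $t$. The box theorem gives the claim with $\kappa=1/(jt^{j-1})$. ∎

So Lemma 5 applies with $b=r$ and $a=o(n)$. Once $n$ is large, with high probability no hypothesis consistent with the positive sample passes off more than $2r$ unlabeled positives as negative. This removes both the VC dimension and the logarithm in Theorem 2.

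## 5 Open directions

The star rank determines the number of unlabeled examples up to absolute constants. For a general class and a general pair $(n,u)$, we have determined the risk only within a logarithm. First, which refinement of panel systems determines it up to constants? Second, how many unlabeled examples does a proper learner need? Third, what replaces the star rank when the labels are noisy?

## References

- I. Aden-Ali, Y. Cherapanamjeri, A. Shetty and N. Zhivotovskiy. Optimal PAC bounds without uniform convergence. FOCS, 2023.
- S. Ben-David, F. Mansouri, A. Mehrotra and M. Zampetakis. Surprises in proper positive-only learning. arXiv:2606.28309, 2026.
- O. Coudray, C. Keribin, P. Massart and P. Pamphile. Risk bounds for PU learning under Selected At Random assumption. arXiv:2201.06277, 2022.
- F. Denis. PAC learning from positive statistical queries. ALT, 1998.
- P. Erdős. On extremal problems of graphs and generalized graphs. *Israel Journal of Mathematics*, 1964.
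- D. Haussler, N. Littlestone and M. Warmuth. Predicting {0,1}-functions on randomly drawn points. *Information and Computation*, 1994.
- D. Haussler and E. Welzl. ε-nets and simplex range queries. *Discrete & Computational Geometry*, 1987.
- Y. Jiang. Answer or abstain: The sample cost of a confidence threshold. arXiv:2611.40653, 2026.
- J. Kivinen. Learning reliably and with one-sided error. *Mathematical Systems Theory*, 1995.
- J. H. Lee, A. Mehrotra and M. Zampetakis. Smoothed analysis of learning from positive samples. Preprint, 2025.
- N. Littlestone and M. Warmuth. Relating data compression and learnability. Manuscript, 1986.
- B. Liu, W. S. Lee, P. S. Yu and X. Li. Partially supervised classification of text documents. ICML, 2002.
- F. Mansouri and S. Ben-David. Learning from positive and unlabeled examples: Finite size sample bounds. NeurIPS, 2025. arXiv:2507.07354.
- F. Mansouri, S. Zilles and S. Ben-David. Active learning from positive and unlabeled examples. arXiv:2602.02081, 2026.
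- B. K. Natarajan. On learning Boolean functions. STOC, 1987.
- G. Niu, M. C. du Plessis, T. Sakai, Y. Ma and M. Sugiyama. Theoretical comparisons of positive-unlabeled learning against positive-negative learning. NeurIPS, 2016.

## Appendix A. From leave-one-out counts to risk

This is the argument of Aden-Ali et al. (2023), restricted to an event.

**Lemma A.1.** *Let $z_1,\dots,z_n$ and $z$ be i.i.d., and let $\ell(B,x)\in\{0,1\}$ be a function of a multiset and a point. Let $\mathcal E$ be a permutation-invariant event for $z_1,\dots,z_n$ on which $\sum_{i\in I}\ell(z_{I\setminus\{i\}},z_i)\le a$ for every $I\subseteq[n]$. Let $R$ be the average of $R_\tau=\mathbb E_z\,\ell(z_{\le\tau},z)$ over $\lfloor n/2\rfloor\le\tau<n$. Then $\mathbb E[\mathbf 1_{\mathcal E}e^{nR/8}]\le e^a$.*

*Proof.* Let $\ell_\tau=\ell(z_{\le\tau},z_{\tau+1})$, and let $L$ be the sum of the $\ell_\tau$ over the same range. We have
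$$\mathbb E[e^{-\ell_\tau}\mid z_1,\dots,z_\tau]=1-(1-1/e)R_\tau\le e^{-R_\tau/2}.$$
As $\sum_\tau R_\tau\ge nR/2$, iterating gives $\mathbb E\,e^{nR/4-L}\le1$.

Now condition on the multiset of all $n$ points, which determines $\mathcal E$, and reveal $z_n,z_{n-1},\dots$ in turn. The point $z_{\tau+1}$ is uniform among the $\tau+1$ remaining entries, and revealing it determines $\ell_\tau$. On $\mathcal E$, the conditional mean of $\ell_\tau$ is therefore at most $a/(\tau+1)$. Since $\sum_\tau1/(\tau+1)\le1$, we get $\mathbb E[\mathbf 1_{\mathcal E}e^L]\le e^{(e-1)a}\le e^{2a}$. The Cauchy–Schwarz inequality combines the two bounds into the claim. ∎

## Appendix B. Proof of Theorem 2

**Upper bounds.** Let $r<\infty$ and $2r+1\le v\le n$. By Lemma 7, Lemma 5 applies with $b=r$ and $a=\lceil C_0(2n)^{1-\kappa}\rceil$. Taking $\sigma=1/a$, Markov's inequality gives
$$\Pr(Z_{n,v}>2r)\le e\binom v{\le2r}\sqrt{8av/n} \tag{8}$$
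on every instance. The right side is at most $\delta/8$ once $n$ exceeds a polynomial in $v/\delta$.

If $r=0$, take $v=1$. Then $Z_{n,1}\le1$, so (2) and (8) give $M(n,0)\to0$. Markov's inequality proves (a).

If $r\ge1$, let $u=\lceil(64r+16\ln(2/\delta))/\varepsilon\rceil$. Choose $n$ by (8), with $u$ in the role of $v$, so that $\Pr(Z_{n,u}>2r)\le\delta/8$. For $X\sim P^u$, the event $\mathcal E=\{Z(S,X)\le2r\}$ then fails with probability at most $\delta/2$.

Given $S$, this event is invariant under permutations of $X$. On it, by (1), every subsample of $X$ has at most $4r$ leave-one-out errors. Let $R$ be the average error of the learner trained on $S$ and the prefixes of $X$ of lengths $\lfloor u/2\rfloor,\dots,u-1$. By Lemma A.1 and Markov's inequality,
$$\Pr\big(\mathcal E\text{ and }R>8(4r+\ln(2/\delta))/u\big)\le\delta/2 .$$
The majority vote of these classifiers has error at most $2R$. So its error is at most $\varepsilon$ with probability at least $1-\delta$.

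**The term $r/\varepsilon$.** Suppose a learner succeeds with some $n$ and $u$. Let $j=\min\{r,v\}$, and consider the prior behind (7), in the notation of Lemma 6.

Modify the output in two ways. Label the anchor positive. If more than $k+2\varepsilon/q$ points of $U$ are labeled negative, label all points positive. An output of the latter kind had error above $\varepsilon$ on every instance of the prior, so the success probability does not decrease.

The modified error never exceeds $kp+q(k+2\varepsilon/q)\le j/(4v)+2\varepsilon$. The proof of (7) bounds the Bayes risk, so
$$\frac j{320v}\le\varepsilon+\delta\Big(\frac j{4v}+2\varepsilon\Big)\le2\varepsilon+\frac j{640v}.$$
Thus $j/v\le1280\varepsilon\le1/2$. This forces $j=r<\infty$ and $u\ge v-1\ge v/2\ge r/(2560\varepsilon)$.

**The term $\ln(1/\delta)/\varepsilon$.** This term is due to Mansouri and Ben-David (2025), and we include a proof. Take a set of $10n$ points on which the empty set and all singletons are traces. Let $Q$ be uniform on it, and let the target have empty trace. By averaging, some point $x$ is both labeled positive and absent from $S$ with probability at least $(1-\delta)(1-\varepsilon)-1/10\ge1/2$.

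Change the trace to $\{x\}$ and the distribution to $(1-2\varepsilon)Q+2\varepsilon\delta_x$. Each of these outcomes keeps at least a fraction $(1-2\varepsilon)^u$ of its probability, and now has error above $\varepsilon$. Hence $\delta\ge e^{-4\varepsilon u}/2$, and $u\ge\ln(1/\delta)/(8\varepsilon)$. This completes (b).

**Part (c).** The lower bound persists, since $P'=P_+$ is allowed. For the upper bound keep $u$ and $n$ as above, and call $N\in\mathcal N$ *light* if $P_+(N)<1/(2n)$.

A fixed light set avoids $n$ independent draws from $P_+$ with probability at least $1/2$. So the probability that some light set contains more than $2r$ entries of $Y\sim P_+^u$ is at most $2\Pr(Z_{n,u}>2r)\le\delta/4$.

Every other set has $P'$-mass at least $\rho/(2n)$. Also $d<\infty$, because $d=\infty$ would give $r=\infty$. By the ε-net theorem (Haussler and Welzl, 1987), a sample $S'$ from $P'$, of a size depending only on $d$, $\rho/n$ and $\delta$, meets all these sets with probability at least $1-\delta/4$.

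Therefore $Z(S',X)\le2r$ with probability at least $1-\delta/2$. Since $S'$ avoids $N^*$, (1) still holds, and the majority vote succeeds as before. ∎

## Appendix C. Proof of Theorem 3

**Upper bound.** We may assume $1\le d\le v$. Condition on the multiset of the $n+v$ entries of $S$ and $Y$, so that $Y$ occupies a uniformly random set of $v$ positions. By Sauer's lemma, $\mathcal N$ cuts out at most $(2en/d)^d$ sets of positions. A set of $i$ positions lies inside $Y$ with probability at most $(1+\lambda)^{-i}$. Hence
$$\mathbb E\,(1+\lambda)^{Z_{n,v}}\le(2en/d)^d\le(1+n/d)^{3d},$$
where we used $8x\le(1+x)^3$ for $x\ge1$. Jensen's inequality and (2) give $M(n,u)\le6\Psi_d$.

**Lower bound.** Let $j=\min\{r,v\}$, $y=n/j\ge\lambda$ and $w=\lfloor\ln y/\ln(8\lambda)\rfloor$. If $w\ge1$, then $y\ge(8\lambda)^w\ge w(4\lambda)^w$. So $t=\lfloor2y/w\rfloor\ge(4\lambda)^w$ and $wj\le yj/\lambda=v$, and (6) gives $M(n,u)\ge wj/(80v)$. Together with (7), in all cases,
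$$M(n,u)\ge\frac j{320v}\max\{1,4w\}\ge\frac{j\,(3w+4)}{1280\,v}.$$
Finally, $1+y\le2(8\lambda)^{w+1}\le(1+\lambda)^{3w+4}$. Hence $\Psi_r\le j(3w+4)/v$. ∎

## Appendix D. Natural classes

Since $\psi(cx)\le c\psi(x)$ for $c\ge1$, the first three rows of Corollary 4 follow from Theorem 3 once $r\asymp d$.

**Halfspaces and intervals.** On the moment curve $(s,s^2,\dots,s^D)$, any $j\le D/2$ points are cut off from finitely many others by the affine function corresponding to $\prod_{i\le j}(s-s_i)^2$. So $\lfloor D/2\rfloor\le r\le d=D+1$. A union of $k+1$ intervals can omit exactly any $k$ points of a finite set, so $k\le r\le d=2k+2$.

**Complements of boxes.** The negative sets are boxes, so $d\le2D$. We use the blocks of Jiang (2026, Appendix D):
$$B_l=\{(t+1+i)e_{2l-1}+(t+1-i)e_{2l}:\ 1\le i\le t\},\qquad 1\le l\le D/2 .$$
Any other point of $B_l$ exceeds the chosen one in coordinate $2l-1$ or $2l$, where the points of the other blocks vanish. So the bounding box of a transversal contains no further point, and $r\ge\lfloor D/2\rfloor$.

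By the Erdős–Szekeres theorem applied to each coordinate, every large set contains three points that are monotone in all coordinates. A box containing the outer two contains the middle one. Hence $\mathfrak h=1$.

**Boxes with at most $k$ points removed.** Take a shattered panel system on $U$ and an edge $T=A\cup\{x\}$. There are two cases.

- If $x$ is outside the bounding box of $U\setminus T$, it is the unique extreme point of $U\setminus A$ in one of $2D$ directions. At most $2D$ edges at $A$ are of this kind.
- Otherwise $x$ is one of the removed points of a fixed hypothesis with trace $T$. At most $k$ edges at $T$ are of this kind.

Thus $|E|\le2D|\mathcal A|+k|\mathcal W|\le(2D/a+k/b)|E|$, so $a\le4D$ or $b\le2k$. It follows that $\pi\le\min\{n,4D+2\lambda k\}$. The top two layers of partial transversals of $j$ blocks of size $t$ have $a=t$ and $b=j$, so also $r\le2k$.

Conversely, every set of at most $k$ points is a trace on any finite set containing it, so $r\ge k$. For $i=\min\{k,v\}$, the $(i-1)$-subsets and $i$-subsets of any $n+v$ points have value $\min\{n,\lambda k\}$.

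Boxes also shatter a set of $m=\min\{D,n\}$ points. Its two layers at rank $\lceil m/(2\lambda)\rceil\le v$ have value at least $m/2$. Hence $\pi/n\asymp\min\{1,D/n+k/v\}$, and Theorem 1 gives the last row. ∎
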